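# Federated Estimation of Tuplewise Risks with the Communication Complexity of Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

The AUC, the volume under the ROC surface and the triplet loss are averages of a kernel over tuples of examples. In federated learning, the members of a tuple are held by different clients. Tight communication bounds for such risks have been obtained for particular kernels on pairs and two parties. In this paper, we consider every bounded kernel of every fixed degree $r$, with $K$ clients per class. We show that the optimal error with $m$ broadcast bits per client is $s_m/(K\sqrt m)$, up to logarithmic factors in the error and the budget. Here $s_m$ is the largest $m$-th singular value of a two-dimensional slice of the kernel. Hence a risk on $r$-tuples is no harder than the hardest pairwise risk inside it. The characterization holds for all $K$ and $m$ when the clients' inputs are independent, and for adversarial inputs when $K\ge m^2$. It is attained in $r$ rounds. The main tool is a new structure theorem: a tensor whose slices are all close to low rank is close to low slice rank, with nearly linear rank and an optimal exponent in the error.

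## 1 Introduction

Many measures of model quality compare examples with each other. The AUC compares a positive with a negative example, the volume under the ROC surface (VUS) compares examples from three ordered classes, and the triplet loss compares two points with an anchor. Each has the form $\mathbb E f(x_1,\dots,x_r)$ with independent $x_i$. An average over single examples can be evaluated in a federation by collecting one number per client. This fails for tuples, since a client may not hold even one complete tuple.

Sampling tuples gives error $\epsilon$ with about $\epsilon^{-2}$ examples. For two parties and $r=2$, Gopalan et al. [1] recently reduced this to $\epsilon^{-1}$, and found the optimal exponents for several particular kernels. However, to our knowledge, the optimal cost is not known for many clients or for $r\ge3$. The second case has a structural difficulty. A matrix is compressed by its singular value decomposition, but the usual substitute for tensors, which compresses every unfolding, is wasteful. For example, the kernel $f(a,(a',b'),b)=\mathbb I[a=a',b=b']$ with $a,b\in[t]$ has an unfolding of rank $t^2$, although $O(t)$ numbers suffice to evaluate its risk.

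This paper shows that the right quantity is the spectrum of the two-dimensional slices. We make three contributions.

- First, we prove a structure theorem. If every slice has $m$-th singular value at most $s$, then under any product measure the kernel is within $\widetilde O(m^{(r-1)/2}s)$ of a tensor of slice rank $\widetilde O(m)$. The exponent is optimal.
- Second, we give an $r$-round protocol, SLIDE, and a lower bound for all interactive protocols. They match for every kernel and every $K$ under independent inputs.
- Third, we extend the protocol to adversarial inputs. It remains optimal when $K\ge m^2$, and for all $K$ when the slice spectrum decays no faster than $1/m$. In the remaining adversarial regime we leave a gap that is polynomial in $m$.

Table 1 lists some consequences.

**Table 1.** Total number of bits needed for error $\epsilon\le c/K$, up to logarithmic factors. Every entry is tight for independent inputs. For $K=1$ and $r=2$, the exponents $1$ and $2/3$ are due to [1].

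| Kernel | $s_m$ | Bits | Also tight for adversarial inputs when |
|---|---|---|---|
| Hardest bounded kernel | $m^{-1/2}$ | $\epsilon^{-1}$ | always |
| AUC, VUS | $m^{-1}$ | $K^{1/3}\epsilon^{-2/3}$ | always |
| Triplet hinge loss, scalar embeddings | $m^{-2}$ | $K^{3/5}\epsilon^{-2/5}$ | $K\ge\epsilon^{-4/9}$ |
| $r$-wise collision | $m^{-(r-1)}$ | $K(K\epsilon)^{-2/(2r-1)}$ | $K\ge\epsilon^{-4/(2r+3)}$ |

## 2 Related Work

**Distributed Estimation.** The closest work is [1]. Its debiasing protocol removes the first-order terms of the Hoeffding decomposition [2] exactly, and we use the same step. It also gives spectral upper and lower bounds in terms of the unweighted kernel matrix, which do not match in general. Our lower bound follows its idea of embedding an inner product along singular vectors. Communication complexity under product distributions goes back to [3].

**Federated AUC and U-statistics.** Cormode and Markov [4] estimate the AUC from histograms, with worst-case error $O(1/m)$ for $m$ buckets. Vogel et al. [5] analyze the variance of distributed U-statistics under repartitioning, and Sinh and Ramon [6] give secure protocols for higher degree. These works do not determine the optimal communication.

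**Tensors with Low-Rank Slices.** An argument of Flanders [7] shows that a three-way tensor whose slices, together with all their linear combinations, have rank at most $m$ has slice rank at most $2m$. Our theorem is an approximate version for every order, with no dependence on the dimensions in the structure theorem's key step. Its proof uses the monogamy phenomenon from quantum information: inequality (8) below is a form of the operator weak monotonicity of Lin, Kim and Hsieh [8].

**Sparsification.** Lemma 1 is a Carathéodory-type rounding, in the tradition of balanced sampling [9] and kernel quadrature by recombination [10]. For adversarial inputs we combine column sampling [11], leverage-score regression [12] and Occam's razor [13].

## 3 Preliminaries and Notations

Fix $r\ge2$, sets $X_1,\dots,X_r$ of size at most $N$, and a public kernel $f:\prod_iX_i\to[-1,1]$. We also write $f(u_1,\dots,u_r)$ for its multilinear extension to signed measures. Client $(i,k)$, for $i\in[r]$ and $k\in[K]$, holds a probability distribution $p_{i,k}$ on $X_i$, such as the empirical distribution of its data. The goal is to estimate
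$$R=f(p_1,\dots,p_r),\qquad p_i=\frac1K\sum_{k=1}^Kp_{i,k}.$$

Messages are broadcast on a blackboard, and public and private coins are allowed. The output is a function of the transcript and the public coins. The cost is the maximum total number of bits written, and local computation is free. Error means root mean squared error. We consider two settings.

- **Adversarial inputs.** $\mathcal E(f,B)$ is the smallest worst-case error of a protocol of cost $B$. In this setting, a client that holds several classes can simply play several roles.
- **Independent inputs.** The $p_{i,k}$ are drawn independently from arbitrary client-specific priors, which the protocol knows. $\mathcal E^\times(f,B)$ is the supremum over priors of the smallest error at cost $B$. No similarity between clients is assumed.

Clearly $\mathcal E^\times\le\mathcal E$.

**Notations.** For a kernel $F$ of degree two and distributions $\mu,\nu$, let $\sigma_m(F;\mu,\nu)$ be the $m$-th singular value of the matrix $\sqrt{\mu(x)}F(x,y)\sqrt{\nu(y)}$. A *slice* of $f$ is obtained by fixing all but two arguments to signed measures of $\ell_1$ norm at most one. Define
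$$s_m(f)=\sup\{\sigma_m(F;\mu,\nu):\ F\text{ a slice of }f,\ \mu,\nu\text{ distributions}\}.$$

A *mode-$i$ fiber* is obtained by fixing all arguments except the $i$-th to points. Let $U=(U_1,\dots,U_r)$ be a tuple of subspaces $U_i\subset\mathbb R^{X_i}$, and write $\dim U=\max_i\dim U_i$. Let $\mathcal G(U)$ consist of the sums $\sum_ig_i$ in which all mode-$i$ fibers of $g_i$ lie in $U_i$. Such sums are said to have slice rank at most $\sum_i\dim U_i$. For $\mu=\mu_1\otimes\dots\otimes\mu_r$, put
$$\operatorname{dist}_\mu(f,U)=\min_{g\in\mathcal G(U)}\|f-g\|_{L_2(\mu)}.$$

All upper bounds are stated under the following assumption.

**Assumption 1.** The integer $m\ge1$ and the number $s\in(0,1]$ satisfy $s_m(f)\le s$.

The notation $\widetilde O$ hides a factor $C_r\ln^{C_r}(3NKm/s)$, where $C_r$ depends only on $r$. Note that $\log_2N$ is the length of one example. We set $\ell_N=\lceil\log_{4/3}N\rceil$ and $\tau=s/(Km)$.

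**Remark.** Assumption 1 only names a parameter and excludes no kernel. It is preserved when an argument of $f$ is fixed to a signed measure of $\ell_1$ norm at most one. This allows induction on $r$.

## 4 BALPAIR: A Protocol for Pairs

We begin with $r=2$, which is the base of the recursion. Each client summarizes its distribution by a few weighted examples.

**Lemma 1 (Balanced sparsification).** Let $p$ be a distribution on a set $X$ with $|X|\le N$, and let $V\subset\mathbb R^X$ have dimension at most $n$, where $n\ge1$. Call a random distribution $\hat p$ *admissible* if $\mathbb E\hat p=p$ and, almost surely, $\hat p$ has at most $8n+4$ atoms and $\hat p(\phi)=p(\phi)$ for all $\phi\in V$.

(a) There is an admissible $\hat p$ with $\operatorname{Cov}(\hat p)\preceq(\ell_N/n)\operatorname{diag}(p)$.

(b) For any kernel $F$ on $X\times Y$, there is an admissible $\hat p$ with $\mathbb E F(\hat p-p,y)^2\le\ell_Ns_n(F)^2$ for every $y\in Y$.

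To *publish* $\hat p_{i,k}$, the client broadcasts a distribution $\tilde p_{i,k}$ on the same atoms with $\|\tilde p_{i,k}-\hat p_{i,k}\|_1\le\tau$. This takes $\widetilde O(1)$ bits per atom. The averages over $k$ are denoted by $\hat p_i$ and $\tilde p_i$.

**Algorithm 1: BALPAIR$(f)$**

1. Client $(1,k)$ publishes $\hat p_{1,k}$ from Lemma 1(b), with $n=m$ and $V=\{0\}$. Client $(2,k)$ publishes the empirical distribution $\hat p_{2,k}$ of $m$ independent samples. ⋄ communicate
2. Client $(1,k)$ sends $f(p_{1,k},\tilde p_2)$ and client $(2,k)$ sends $f(\tilde p_1,p_{2,k})$, to accuracy $\tau$. ⋄ communicate
3. Return $f(p_1,\tilde p_2)+f(\tilde p_1,p_2)-f(\tilde p_1,\tilde p_2)$.

**Theorem 1.** For $r=2$, BALPAIR has cost $\widetilde O(Km)$ and error $\widetilde O(s/(K\sqrt m))$ on every input.

**Remark.** The published distributions act as control variates. The only remaining error is bilinear in the two sparsification errors, and each of them is an average over $K$ clients. This explains the factor $1/K$.

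## 5 SLIDE

For $r\ge3$, the slices capture only interactions between two classes at a time.

> *Can the joint interaction of three or more classes force more communication than any slice does?*

Once $\tilde p_1,\dots,\tilde p_r$ are public, multilinearity gives
$$R=f(p_1-\tilde p_1,\dots,p_r-\tilde p_r)-\sum_{\emptyset\ne C\subset[r]}(-1)^{|C|}f(\tilde p_C,p_{-C}).\tag{1}$$
Every term in the sum is a risk of lower degree with a public kernel. SLIDE (slice debiasing) estimates these terms recursively and drops the first term. To make the first term small, the clients match their distributions exactly on public subspaces.

**Algorithm 2: SLIDE$(f)$**

1. If $f$ has degree one, collect the local means to accuracy $\tau$ and return their average. If it has degree two, return BALPAIR$(f)$.
2. Choose a public tuple $U$ with $\dim U\le n$, where $m\le n=\widetilde O(m)$.
3. Client $(i,k)$ publishes $\hat p_{i,k}$ from Lemma 1(a), with $V=U_i$. ⋄ communicate
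4. In parallel for all $\emptyset\ne C\subsetneq[r]$, let $\hat R_C=\text{SLIDE}(f(\tilde p_C,\cdot))$. Let $\hat R_{[r]}=f(\tilde p_1,\dots,\tilde p_r)$.
5. Return $-\sum_{C\ne\emptyset}(-1)^{|C|}\hat R_C$.

The protocol uses $r$ rounds and $\widetilde O(Km)$ bits. The choice of $U$ is specified in Appendix D.

**Lemma 2 (One round of Algorithm 2).** For fixed inputs and fixed $U$, with $p=\bigotimes_ip_i$,
$$\mathbb E f(p_1-\hat p_1,\dots,p_r-\hat p_r)^2\le\Big(\frac{\ell_N}{Km}\Big)^r\operatorname{dist}_p(f,U)^2.$$

It remains to find good subspaces, which is our main technical result.

**Theorem 2 (Structure).** For every product distribution $\mu$, there is a tuple $U$ with
$$\dim U=\widetilde O(m),\qquad\operatorname{dist}_\mu(f,U)^2=\widetilde O(m^{r-1}s^2).$$

**Remark.** Each additional argument costs a factor $m$ in Theorem 2 and gains a factor $Km$ in Lemma 2. Any larger exponent, or a dimension of order $m^2$, would lose the optimal rate. Appendix F shows that the exponent $r-1$ cannot be lowered.

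We can now state the communication bounds.

**Theorem 3 (Independent inputs).** $\ \mathcal E^\times(f,\widetilde O(Km))\le\widetilde O\Big(\dfrac s{K\sqrt m}\Big)$.

**Theorem 4 (Adversarial inputs).**
$$\mathcal E(f,\widetilde O(Km))\le\widetilde O\bigg(\frac s{K\sqrt m}+\sum_{b=3}^r\frac{\min\{1,m^{b-1}s\}}{(Km)^{b/2}}\bigg).$$
The right side is $\widetilde O(s/(K\sqrt m))$ if $K\ge m^2$ or $s\ge1/(m\sqrt K)$.

**Theorem 5 (Lower bound).** There is $c_r>0$ such that, for all $f,K,m$,
$$\mathcal E^\times(f,Km)\ge c_r\frac{s_{m+2}(f)}{K\sqrt m}.$$

**Remark.** (i) Theorem 5 allows any number of rounds, so $r$ rounds are as good as unlimited interaction wherever the bounds match.

(ii) Theorem 4 gives error $\widetilde O(m^{r/2-1}s)$ even for $K=1$. Thus the slices always control the adversarial error up to a polynomial in $m$. We do not know whether this polynomial is needed when there are few clients.

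## 6 Applications

The theorems reduce the communication problem to a calculation with matrices. Let $X_i=\{0,\dots,N-1\}$.

**Proposition 1.** For $m\le N/(4r)$, the following hold.

(a) The kernel $\mathbb I[x_1<\dots<x_r]$ satisfies $1/(2m)\le s_m\le\lceil\log_2N\rceil/m$.

(b) For an integer margin $0\le\gamma\le N/2$, the triplet hinge loss $(\gamma+|x-y|-|x-z|)_+/(2N)$ satisfies $c/m^2\le s_m\le C\log^2N/m^2$.

(c) The collision kernel $\mathbb I[x_1=\dots=x_r]$ satisfies $s_m=m^{-(r-1)}$.

(d) Every kernel satisfies $s_m\le m^{-1/2}$, and some kernel satisfies $s_m\ge(2m)^{-1/2}$.

If $s_m$ is of order $m^{-\alpha}$, solving $s_m/(K\sqrt m)=\epsilon$ gives a total of $Km=K(K\epsilon)^{-2/(2\alpha+1)}$ bits. The condition $K\ge m^2$ becomes $K\ge\epsilon^{-4/(2\alpha+5)}$. For $\epsilon\le c/K$ and $N\ge C/\epsilon$, this yields Table 1.

## 7 Conclusion

We have characterized the communication needed to estimate a tuplewise risk by the singular values of its two-dimensional slices. For independent clients, the characterization is complete up to logarithmic factors. For adversarial clients, it covers all kernels when $K\ge m^2$, and it covers the AUC and VUS for every $K$. Adversarial inputs with $r\ge3$, few clients and rapidly decaying spectra remain open.

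## Appendix A. Auxiliary Lemmas

We use two published results.

**Lemma 3 ([11]).** For any matrix $H$ and integers $n,t\ge1$, there are at most $t$ columns whose span $V$ satisfies
$$\|\Pi_VH\|_F^2\ge\sum_{j\le n}\sigma_j(H)^2-\frac nt\|H\|_F^2,$$
where $\Pi_V$ is the orthogonal projection onto $V$.

**Lemma 4 ([14]).** Let $Z_1,\dots,Z_n$ be i.i.d. positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $b$. Then $\Pr[\lambda_{\min}(\frac1n\sum_tZ_t)\le\frac12]\le de^{-n/(8b)}$.

Next we fix notation for tensors. Given distributions $\mu_i$, a kernel is an element $S$ of $\bigotimes_iH_i$, where $H_i=L_2(\mu_i)$. We write $\|S\|$ for its Hilbert norm. For an operator, $\|\cdot\|$ is the operator norm, and an operator on some of the modes acts as the identity on the others.

For a set $B$ of modes, let $\rho_B(S)=S_{(B)}S_{(B)}^\top$, where $S_{(B)}$ is the unfolding with rows indexed by $B$. Its trace is $\|S\|^2$. It has the same nonzero eigenvalues as $\rho_{B^c}(S)$, and its partial trace over a mode $i\in B$ is $\rho_{B\setminus i}(S)$.

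Let $\operatorname{top}_{i,n}(S)$ be the sum of the $n$ largest eigenvalues of $\rho_i(S)$. This equals $\max\|\Pi S\|^2$ over orthogonal projections $\Pi$ on $H_i$ of rank at most $n$, so its square root is a seminorm. For a set $A$ of modes, put
$$d_n(S;A)=\min\Big\|\prod_{i\in A}(I-\Pi_i)S\Big\|,$$
where each $\Pi_i$ ranges over such projections. If $U_i$ is the range of $\Pi_i$ for $i\in A$, and $U_i=\{0\}$ otherwise, the norm on the right equals $\operatorname{dist}_\mu(S,U)$.

Applying a linear map in one mode does not increase the rank of any single-mode unfolding. Therefore $d_n(S;A)$ does not increase under an orthogonal projection in any mode. Since the $\Pi_i$ commute, we also have
$$d_n(S;A)^2\ge\|S\|^2-\sum_{i\in A}\operatorname{top}_{i,n}(S).\tag{2}$$

Call $S$ *$M$-flat on $A$* if $\|\rho_i(S)\|\le\|S\|^2/M$ for all $i\in A$.

**Lemma 5.** For integers $M,\ell\ge1$, there are orthogonal projections $\Pi_i$ of rank at most $M\ell$ such that $S'=\prod_{i\in A}(I-\Pi_i)S$ is $M$-flat on $A$ or satisfies $\|S'\|^2\le e^{-\ell}\|S\|^2$.

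*Proof.* While flatness fails in some mode, project out a top eigenvector in that mode. It is orthogonal to the vectors removed earlier in the same mode. Each step multiplies the squared norm by at most $1-1/M$. Stop after at most $M\ell$ steps. ∎

## Appendix B. Analysis of BALPAIR

### B.1 Proof of Lemma 1

Fix a positive semidefinite matrix $W$, and start from $q=p$. While $q$ has $t>8n+4$ atoms, let $D_q=\operatorname{diag}(q)$. Consider the polytope of $\gamma\in[-1,1]^{\operatorname{supp}q}$ such that:

- $\sum_x\gamma_x=0$ and $\sum_xq_x\gamma_x=0$;
- $\sum_xq_x\gamma_x\phi(x)=0$ for all $\phi\in V$;
- $(\sqrt{q_x}\gamma_x)_x$ is orthogonal to the top $n-1$ eigenvectors of $D_q^{1/2}WD_q^{1/2}$.

There are at most $2n+1<t/4$ equations, so a vertex $\gamma$ has fewer than $t/4$ coordinates in $(-1,1)$. Its coordinates sum to zero. Hence at least $t/4$ of them equal $1$ and at least $t/4$ equal $-1$.

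Replace $q$ by $q(1+\gamma)$ or $q(1-\gamma)$ with equal probability. This step preserves the mean and the integrals of all $\phi\in V$, and leaves at most $3t/4$ atoms. The increment $\Delta=\pm q\gamma$ satisfies
$$\Delta^\top W\Delta\le\lambda_n(D_q^{1/2}WD_q^{1/2})\sum_xq_x\gamma_x^2\le\lambda_n(D_q^{1/2}WD_q^{1/2}).\tag{3}$$
After at most $\ell_N$ steps we obtain an admissible $\hat p$. Martingale increments are orthogonal, so $\operatorname{tr}(W\operatorname{Cov}\hat p)$ is the expected sum of the left sides of (3).

The covariance matrices of admissible $\hat p$ form a compact convex set, so the minimax theorem applies to them.

(a) The right side of (3) is at most $\operatorname{tr}(WD_q)/n$, whose expectation is $\operatorname{tr}(WD_p)/n$. Thus for every $W\succeq0$, some admissible $\hat p$ has $\operatorname{tr}(W(\operatorname{Cov}\hat p-\ell_ND_p/n))\le0$. Apply the minimax theorem over $W\succeq0$ of trace one.

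(b) For $W=FD_\nu F^\top$, the right side of (3) is $\sigma_n(F;q,\nu)^2\le s_n(F)^2$. Apply the minimax theorem over distributions $\nu$. ∎

### B.2 Proof of Theorem 1

Let $\delta_i=p_i-\hat p_i$. The output differs from $R$ by $f(\delta_1,\delta_2)$, up to $O(\tau)$. The clients' sparsifications are independent and unbiased, so $\mathbb Ef(\delta_1,y)^2\le\ell_Ns^2/K$ for each $y$. Conditioning on $\delta_1$,
$$\mathbb Ef(\delta_1,\delta_2)^2\le\frac1{Km}\sum_yp_2(y)\,\mathbb Ef(\delta_1,y)^2\le\frac{\ell_Ns^2}{K^2m}.\qquad∎$$

## Appendix C. Proof of Theorem 2

### C.1 Lemmas

The first lemma is the base of the induction.

**Lemma 6.** Let $S\in L_2(\mu)\otimes L_2(\nu)$ be $24m$-flat in its first mode. Then some distribution $\nu'$ satisfies $\|S\|^2\le144m\,\sigma_m(S;\mu,\nu')^2$.

*Proof.* Let $M=24m$ and normalize $\|S\|=1$. Write $S_y=S(\cdot,y)$. Draw $y_1,\dots,y_M$ independently with probabilities $\nu(y)\|S_y\|^2$, and let $\omega$ put mass $1/(M\|S_{y_t}\|^2)$ on each draw. Then $\mathbb E\|\omega\|_1\le1$.

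The operator $\rho=\sum_y\omega(y)S_yS_y^\top$ is an average of $M$ independent rank-one projections with mean $\rho_1(S)$. Hence
$$\mathbb E\operatorname{tr}\rho^2\le1/M+\operatorname{tr}\rho_1(S)^2\le2/M.$$
By Markov's inequality, some outcome has $\|\omega\|_1\le3$ and $\operatorname{tr}\rho^2\le6/M$.

Since $\rho$ has trace one and rank at most $M$, its eigenvalues of size at least $1/(2M)$ sum to at least $1/2$. By Cauchy–Schwarz, there are at least $M/24=m$ of them. Take $\nu'=\omega/\|\omega\|_1$. ∎

The second lemma removes one mode of a flat tensor while keeping it far from low slice rank. Its constants do not depend on the dimensions.

**Lemma 7.** Let $S$ have modes $A\cup\{0\}$, where $|A|=b\ge2$. Suppose that $S$ is $M$-flat on $A$, with $M=11b^2(12b^2)^4n$. Then there are $j\in A$ and a signed measure $u$ on $X_0$ with $\|u\|_1=1$ such that
$$\|S\|^2\le4bM\,d_n\big(S(\cdot,u);A\setminus j\big)^2.$$

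*Proof.* Normalize $\|S\|=1$, and put $\Lambda=4b^2$ and $\theta=1/(12b^2)$. For $i\in A$, let $P_i$ be the spectral projection of $\rho_{\{i,0\}}(S)$ onto the eigenvalues above $\Lambda/M$. Set
$$a_i=\|P_iS\|,\qquad Y^i=(I-P_i)S.$$
We have $\rho_{\{i,0\}}(Y^i)\preceq\rho_{\{i,0\}}(S)$ and $\|\rho_{\{i,0\}}(Y^i)\|\le\Lambda/M$. Therefore
$$\|\rho_i(Y^i)\|\le\frac1M,\qquad\|\rho_{A\setminus i}(Y^i)\|\le\frac\Lambda M.\tag{4}$$

*Step 1: a sparse random contraction.* For a tensor $Z$, write $Z_z=\sqrt{\mu_0(z)}Z(\cdot,z)$, so that $\sum_z\|Z_z\|^2=\|Z\|^2$. Let $w$ be the distribution on $X_0$ proportional to $\|S_z\|^2+\sum_i\|Y^i_z\|^2$. Then $\|Y^i_z\|^2\le(b+1)w_z$.

Draw $z_1,\dots,z_M$ from $w$ and uniform signs $\varepsilon_1,\dots,\varepsilon_M$, all independently. Define
$$\bar Z=\frac1{\sqrt M}\sum_t\varepsilon_t\frac{Z_{z_t}}{\sqrt{w_{z_t}}},\qquad u=\frac1{\sqrt M}\sum_t\varepsilon_t\sqrt{\frac{\mu_0(z_t)}{w_{z_t}}}\,e_{z_t},$$
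where $e_z$ is a point mass. Thus $\bar Z=Z(\cdot,u)$. For $Z\in\{S,P_iS\}$ we have $Z_z=0$ whenever $w_z=0$, and so $\mathbb E\|\bar Z\|^2=\|Z\|^2$. By Cauchy–Schwarz,
$$\mathbb E\|u\|_1^2\le M\,\mathbb E\big[\mu_0(z_1)/w_{z_1}\big]\le M.\tag{5}$$

*Step 2: the contraction of $Y^i$ stays flat in mode $i$.* View $V_t=Y^i_{z_t}/\sqrt{w_{z_t}}$ as a matrix with rows indexed by mode $i$. Then
$$\mathbb EV_tV_t^\top=\rho_i(Y^i),\qquad\mathbb EV_t^\top V_t=\rho_{A\setminus i}(Y^i),\qquad\|V_t\|_F^2\le b+1.$$
Expand the fourth moment over the signs, and bound the crossed pairing by $\operatorname{tr}[(V_tV_{t'}^\top)^2]\le\|V_tV_{t'}^\top\|_F^2$. With (4), this gives
$$\mathbb E\operatorname{tr}\rho_i(\bar Y^i)^2\le\frac{(b+1)^2}M+\operatorname{tr}\rho_i(Y^i)^2+2\operatorname{tr}\rho_{A\setminus i}(Y^i)^2\le\frac{11b^2}M.\tag{6}$$
Since $\operatorname{top}_{i,n}\le(n\operatorname{tr}\rho_i^2)^{1/2}$, we get $\mathbb E\operatorname{top}_{i,n}(\bar Y^i)\le\theta^2$. Minkowski's inequality applied to $S=P_iS+Y^i$ yields
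$$\mathbb E\operatorname{top}_{i,n}(\bar S)\le(a_i+\theta)^2\le a_i^2+3\theta.\tag{7}$$

*Step 3: the projections $P_i$ are almost orthogonal.* We claim that
$$\|P_iP_j\|\le1/\Lambda\qquad(i\ne j).\tag{8}$$
Take the partial trace over mode $0$ in $P_i\preceq(M/\Lambda)\rho_{\{i,0\}}(S)$. By flatness, $\operatorname{tr}_0P_i\preceq I/\Lambda$.

Write $P_i=EE^\top$, where $E$ is an isometry into $H_i\otimes H_0$. Let $E_z$ be its blocks in an orthonormal basis of $H_0$, so that $\sum_zE_zE_z^\top=\operatorname{tr}_0P_i$. Define $F_z$ in the same way for $P_j$. Then
$$\|P_iP_j\|=\Big\|\sum_zE_z^\top\otimes F_z\Big\|=\Big\|\sum_z(I\otimes F_z)(E_z^\top\otimes I)\Big\|\le\Big\|\sum_zF_zF_z^\top\Big\|^{1/2}\Big\|\sum_zE_zE_z^\top\Big\|^{1/2}.$$
The inequality bounds the product of a block row and a block column. This proves (8).

The operator $\sum_iP_i$ has the same norm as the block matrix $(P_iP_j)_{i,j}$, which is at most $1+(b-1)/\Lambda$. Hence $\sum_ia_i^2\le1+(b-1)/\Lambda$. Choosing $j$ with the largest $a_j$,
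$$\sum_{i\ne j}a_i^2\le\Big(1-\frac1b\Big)\Big(1+\frac{b-1}\Lambda\Big)\le1-\frac3{4b}.\tag{9}$$

*Step 4: conclusion.* By (2), (7) and (9),
$$\mathbb E\,d_n(\bar S;A\setminus j)^2\ge\frac3{4b}-3b\theta=\frac1{2b}.$$
Together with (5), this shows that some outcome has $d_n(\bar S;A\setminus j)^2>\|u\|_1^2/(4bM)$. In particular $u\ne0$, and we normalize it. ∎

### C.2 Main Proof of Theorem 2

Let $\ell=\lceil2\ln(1/s)\rceil+1$, so that $e^{-\ell}\le s^2$. We prove the following statement by induction on $b$.

> There are $n_b=\widetilde O(m)$ and $D_b^2=\widetilde O(m^bs^2)$ such that $d_{n_b}(f;A)\le D_b$ for every kernel $f$ of degree $b+1$ satisfying Assumption 1, every product distribution, and every set $A$ of $b$ modes.

The theorem is the case $b=r-1$.

For $b=1$, apply Lemma 5 with $M=24m$ to obtain $S'$, and put $n_1=M\ell$. Either $\|S'\|\le s$, or Lemma 6 applies. A projection in the first mode does not increase singular values, whichever distribution is used in the second mode. So $D_1^2=144ms^2$ suffices.

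For $b\ge2$, apply Lemma 5 with $M=11b^2(12b^2)^4n_{b-1}$, and put $n_b=M\ell$. Either $\|S'\|\le s$, or Lemma 7 applies with $n=n_{b-1}$, where mode $0$ is the mode outside $A$. That mode has not been projected, so $S'(\cdot,u)=\prod_{i\in A}(I-\Pi_i)f(\cdot,u)$. Hence
$$\|S'\|^2\le4bM\,d_{n_{b-1}}\big(f(\cdot,u);A\setminus j\big)^2\le4bMD_{b-1}^2.$$
The last step is the induction hypothesis for $f(\cdot,u)$, which has degree $b$ and satisfies Assumption 1. Take $D_b^2=4bMD_{b-1}^2$. ∎

## Appendix D. Analysis of SLIDE

### D.1 Proof of Lemma 2

The vectors $\delta_i=p_i-\hat p_i$ are independent and centered. They annihilate $U_i$, and $\operatorname{Cov}\delta_i\preceq\frac{\ell_N}{Km}\operatorname{diag}(p_i)$. For $g\in\mathcal G(U)$ we have $g(\delta_1,\dots,\delta_r)=0$. Kronecker products preserve the positive semidefinite order, so
$$\mathbb Ef(\delta_1,\dots,\delta_r)^2=(f-g)^\top\Big(\bigotimes_i\operatorname{Cov}\delta_i\Big)(f-g)\le\Big(\frac{\ell_N}{Km}\Big)^r\|f-g\|_{L_2(p)}^2.\qquad∎$$

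Replacing $\hat p_i$ by $\tilde p_i$ changes the first term of (1) by at most $r2^{r-1}\tau$. This is absorbed in all the bounds below.

### D.2 Proof of Theorem 3

We use induction on $r$, with Theorem 1 as the base. Choose $U$ by Theorem 2 for $\mu_i=\mathbb Ep_i$. Independence gives $\mathbb E\bigotimes_ip_i=\mu$. Using the minimizer $g$ for $\mu$ on every input, we get
$$\mathbb E\operatorname{dist}_p(f,U)^2\le\operatorname{dist}_\mu(f,U)^2.$$
By Lemma 2, the first term of (1), before rounding, has second moment
$$\widetilde O\Big(\frac{m^{r-1}s^2}{(Km)^r}\Big)=\widetilde O\Big(\frac{s^2}{K^rm}\Big).$$

Each message in step 3 depends only on its sender's input and private coins. The inputs therefore remain independent given the transcript. Every kernel $f(\tilde p_C,\cdot)$ of degree at least two satisfies Assumption 1, so the induction hypothesis applies to it under the conditional priors. Terms of degree one have error at most $\tau$. Summing the errors in (1) finishes the proof. ∎

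### D.3 Subspaces with Short Descriptions

For adversarial inputs, we show that $U$ can be taken from a small family.

**Lemma 8.** There is a finite family $\mathcal U$ of tuples of dimension $\widetilde O(m)$, with $\ln|\mathcal U|=\widetilde O(m)$, such that every product distribution $\mu$ has some $U\in\mathcal U$ with $\operatorname{dist}_\mu(f,U)^2=\widetilde O(m^{r-1}s^2)$.

*Proof.* Replace each $\mu_i$ by its average with the uniform distribution. This loses a factor $2^r$ and ensures $\mu_i(x)\ge1/(2N)$. By Theorem 2, $f=g_0+e_0$, where $g_0\in\mathcal G(U^*)$, $\dim U^*\le n=\widetilde O(m)$, and $\|e_0\|\le\lambda$. Here $s^2\le\lambda^2=\widetilde O(m^{r-1}s^2)$. Put $T=\lceil8r\ln(1/s)\rceil+1$.

*A sampled regression.* Let $V\subset H_i$ have an orthonormal basis $\phi=(\phi_1,\dots,\phi_d)$. Let $a(x)$ be the least nonnegative integer with $2^{a(x)}\ge|\phi(x)|^2/d$. Then $2^{a(x)}\le4N$, and $Z_0=\mathbb E_{\mu_i}2^a\le3$.

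Draw $t=48dT+\lceil24d\ln(4d)\rceil$ points from $\mu_i2^a/Z_0$, with weights $w=Z_02^{-a}$. Let $\hat\Pi$ be the weighted least-squares fit onto $V$ from these points. The common factor $Z_0$ does not affect the fit. So $\hat\Pi$ is determined by $V$, the points and their integers $a(x)$.

Since $w|\phi|^2\le3d$, Lemma 4 shows that the empirical Gram matrix is at least $I/2$ with probability at least $3/4$. For $\psi\perp V$, the empirical mean of $w\phi\psi$ is centered and has second moment at most $3d\|\psi\|^2/t$. Apply this to all fibers of $(I-\Pi_V)Z$, for a tensor $Z$, and use Markov's inequality. Outside one more event of probability at most $1/4$,
$$\|(I-\hat\Pi)Z\|^2=\|(I-\Pi_V)Z\|^2+\|\hat\Pi(I-\Pi_V)Z\|^2\le\Big(1+\frac1T\Big)\|(I-\Pi_V)Z\|^2.\tag{10}$$
Hence some sample satisfies (10) for any two given tensors.

*The construction.* Start with $h_0=f$. We maintain $h_j=g_j+e_j$, where $g_j\in\mathcal G(U')$ for some $U'$ of dimension at most $n$, and $\|e_j\|^2\le(1+1/T)^j\lambda^2$. For $j\le T$, this last bound is at most $3\lambda^2$.

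If $\|h_j\|^2\le6\lambda^2$, stop. Otherwise $d_n(h_j;[r])^2\le\|h_j\|^2/2$, and (2) gives a mode $i$ with $\operatorname{top}_{i,n}(h_j)\ge\|h_j\|^2/(2r)$. By Lemma 3, the span $V$ of at most $4rn$ mode-$i$ fibers of $h_j$ satisfies $\|\Pi_Vh_j\|^2\ge\|h_j\|^2/(4r)$.

Choose $\hat\Pi$ satisfying (10) for $h_j$ and $e_j$, and apply $I-\hat\Pi$ in mode $i$ to $h_j$, $g_j$ and $e_j$. This preserves the invariants, and
$$\|h_{j+1}\|^2\le\Big(1+\frac1T\Big)\Big(1-\frac1{4r}\Big)\|h_j\|^2.$$
Since $e^{1-T/(4r)}\le6\lambda^2$, the process stops at some $j\le T$.

Let $U_i$ be the sum of the spaces $V$ used in mode $i$. Then $f-h_j\in\mathcal G(U)$, so $\operatorname{dist}_\mu(f,U)^2\le6\lambda^2$.

Given $f$, the sequence $(h_j)$ and the tuple $U$ are determined by the chosen modes, fiber indices, sample points and integers $a(x)$. These take $\widetilde O(m)$ bits in total. Let $\mathcal U$ contain the tuples arising from all such descriptions. ∎

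**Lemma 9.** There is a distribution on $\mathcal U$ such that, for every product distribution $p$, with probability at least $0.95$,
$$\operatorname{dist}_p(f,U)=\widetilde O(m^{r-1}s).$$

*Proof.* Let $\bar\lambda^2$ be the bound in Lemma 8, and let $J=\lceil400\ln|\mathcal U|\rceil+1$. Call $U$ *bad* for $p$ if $\operatorname{dist}_p(f,U)^2>100J^{r-1}\bar\lambda^2$.

Fix any prior on product distributions, and draw $p^1,\dots,p^J$ from it independently. With $\mu_i=J^{-1}\sum_tp_i^t$, we have $\mu\ge J^{-r}\sum_tp^t$ pointwise. By Lemma 8, some $U\in\mathcal U$ satisfies $\sum_t\operatorname{dist}_{p^t}(f,U)^2\le J^r\bar\lambda^2$. This $U$ is bad for at most $J/100$ of the draws.

Suppose that every $U$ were bad with prior probability above $0.05$. By Hoeffding's inequality, a tuple as above would then exist with probability at most $|\mathcal U|e^{-2J(0.04)^2}<1$, a contradiction. So for every prior, some $U$ is bad with probability at most $0.05$.

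There are only finitely many possible sets of bad tuples, so the finite minimax theorem gives the lemma. ∎

### D.4 Proof of Theorem 4

We again use induction on $r$. Draw $U$ from Lemma 9 with public coins, or take all $U_i=\{0\}$ if this gives the better bound. With probability at least $0.95$,
$$\operatorname{dist}_p(f,U)=\widetilde O(\min\{1,m^{r-1}s\}).$$
Given such a $U$, identity (1), Lemma 2 and the induction hypothesis bound the error by a quantity $E$ of the claimed order. By Markov's inequality, one run is within $5E$ of $R$ with probability at least $0.9$.

Take the median of $O(\ln(3/\tau))$ independent parallel runs, and clip it to $[-1,1]$. It fails with probability at most $\tau^2$, so its error is at most $5E+2\tau$.

Finally, the ratio of the $b$-th summand to $s/(K\sqrt m)$ is at most $(m^{b-1}/K^{b-2})^{1/2}$. This is at most one if $K\ge m^2$. Each summand is also at most $(Km)^{-3/2}$, which is at most $s/(K\sqrt m)$ if $s\ge1/(m\sqrt K)$. ∎

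## Appendix E. Proof of Theorem 5

*The hard inputs.* Take a slice $F$ and distributions $\mu,\nu$ with $\sigma=\sigma_{m+2}(F;\mu,\nu)>0$. Compressing the associated operator to mean-zero functions on both sides changes it by rank at most two. So the compression has $m$ singular values of size at least $\sigma$. After rescaling, we obtain orthogonal mean-zero families $(a_l)_{l\le m}$ in $L_2(\mu)$ and $(b_l)_{l\le m}$ in $L_2(\nu)$, of norm at most one, with
$$F(\mu a_l,\nu b_{l'})=\sigma\,\mathbb I[l=l'].$$

Let $G_1,\dots,G_K,H_1,\dots,H_K$ be independent and uniform on $[-1,1]^m$. Give the clients of the two free modes the signed measures
$$\xi_k=\frac\mu{\sqrt m}\sum_lG_{k,l}a_l,\qquad\zeta_k=\frac\nu{\sqrt m}\sum_lH_{k,l}b_l.$$
With bars denoting averages over $k$, we have $F(\bar\xi,\bar\zeta)=\frac\sigma m\langle\bar G,\bar H\rangle$.

Each of these measures has total mass zero and $\ell_1$ norm at most one. It is therefore a difference of two distributions, obtained by padding its positive and negative parts equally. Each fixed argument of the slice is a combination of two distributions, with coefficients of total absolute value at most one.

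Thus $F(\bar\xi,\bar\zeta)$ is a fixed combination of $2^r$ risks, with coefficients of total absolute value at most four. Each of these risks has independent inputs. For any $e>\mathcal E^\times(f,Km)$, we obtain a protocol of cost $2^rKm$ that estimates $F(\bar\xi,\bar\zeta)$ with error at most $4e$. Fix its coins without increasing this error, and let $Z$ be the transcript.

*The posterior variance.* Given $Z$, the $2K$ vectors are independent by the rectangle property. Let $\Sigma_k$ and $\Sigma'_l$ be the conditional covariances of $G_k$ and $H_l$. The variance of the inner product of two independent vectors is at least the trace of the product of their covariances. Hence
$$\operatorname{Var}(\langle\bar G,\bar H\rangle\mid Z)\ge K^{-4}\sum_{k,l}\operatorname{tr}(\Sigma_k\Sigma'_l).$$

Let $h$ denote differential entropy. By the AM–GM inequality and the maximum-entropy property of the Gaussian,
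$$\operatorname{tr}(\Sigma_k\Sigma'_l)\ge m(\det\Sigma_k\det\Sigma'_l)^{1/m}\ge\frac m{(2\pi \mathrm e)^2}\exp\Big(\frac2m\big[h(G_k\mid Z=z)+h(H_l\mid Z=z)\big]\Big).$$
Each vector has unconditional entropy $m\ln2$. By independence,
$$\sum_kI(G_k;Z)+\sum_lI(H_l;Z)\le H(Z)\le2^rKm\ln2.$$
Jensen's inequality over $k$, $l$ and $z$ now gives
$$(4e)^2\ge\frac{\sigma^2}{m^2}\,\mathbb E\operatorname{Var}(\langle\bar G,\bar H\rangle\mid Z)\ge\frac{\sigma^2}{K^2m}\Big(\frac2{\pi\mathrm e}\Big)^24^{-2^r}.$$
Take the supremum over $F,\mu,\nu$. ∎

## Appendix F. Proof of Proposition 1

Every slice is a combination of *point slices*, in which the other arguments are fixed to points, with coefficients of total absolute value at most one. So a norm bound for point slices holds for all slices.

(a) The dyadic decomposition writes $\mathbb I[x<y]$ as a sum of $\lceil\log_2N\rceil$ levels. Each level is a union of rectangles $I\times J$ with disjoint row sets and disjoint column sets. Its weighted nuclear norm is at most $\sum\sqrt{\mu(I)\nu(J)}\le1$. A point slice is a rectangle, or the restriction of $\mathbb I[x<y]$ to a rectangle. This proves the upper bound.

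For the lower bound, fix $x_3,\dots,x_r$ to the $r-2$ largest points in increasing order. The slice contains the $m\times m$ triangular all-ones matrix, whose inverse has norm at most two. Use uniform distributions on its rows and columns.

(b) A point slice extends to an $O(1/N)$-Lipschitz function that is affine between $O(1)$ lines. Each line is either axis-parallel at an integer coordinate, or has slope of absolute value $1/2$, $1$ or $2$. The mixed difference on a unit square vanishes unless a slanted line meets the square. Hence the matrix $\Delta$ of mixed differences has $O(1)$ nonzero entries in each row and column, each of size $O(1/N)$. So $\|\Delta\|=O(1/N)$ for every slice.

The slice equals $E\Delta E^\top$ plus a matrix of rank at most two, where $E(x,a)=\mathbb I[a<x]$. The nuclear norm bound from (a) gives $\sigma_t(\operatorname{diag}(\mu)^{1/2}E)\le\sqrt N\lceil\log_2N\rceil/t$. Therefore $s_{2t+1}=O(\log^2N/t^2)$.

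For the lower bound, let $h=\lfloor N/(4m)\rfloor$. Take $x=0$, $y=ha$ and $z=\gamma+h(b-1)$, for $a,b\in[m]$. The entries are $\frac h{2N}(a-b+1)_+$. The matrix $(a-b+1)_+$ is the square of the triangular all-ones matrix, so its inverse has norm at most four. Thus $s_m\ge h/(8Nm)\ge c/m^2$.

(c) A weighted slice is diagonal, with entries of absolute value $v_x=\sqrt{\mu(x)\nu(x)}\prod_l|u_l(x)|$. Hölder's inequality gives $\sum_xv_x^{1/(r-1)}\le1$, so $s_m\le m^{-(r-1)}$. Uniform distributions on $m$ points attain this value.

This kernel also shows that the exponent in Theorem 2 is optimal. Under uniform distributions on $2rn$ points, (2) gives $d_n(f;[r])^2\ge\frac12(2rn)^{1-r}$. For $n=\widetilde O(m)$, this is at least $m^{r-1}s_m^2$ up to logarithmic factors.

(d) A weighted slice has Frobenius norm at most one, so $s_m\le m^{-1/2}$. The kernel $(-1)^{\langle x_1,x_2\rangle}$, defined through binary expansions, contains a Hadamard matrix of some order $t\in[m,2m)$. Under uniform distributions, all its singular values equal $t^{-1/2}$. ∎
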